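\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\E{\mathcal{E}}
\def\T{\mathcal{T}}
\def\Re{\operatorname{Re}}
\def\supp{\operatorname{supp}}
\title{Frequency range optimization of a small quantity\\ of absorbing material}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For the Helmholtz equation with a complex Robin condition, we determine how to distribute a small quantity $\beta$ of porous material on a wall so as to minimize the $L^2$ energy on a fixed frequency range. We assume that the range contains resonances of the rigid room, and that they are interior to it, simple, excited by the source and not identically zero on the wall. The boundary may be fractal. We prove that every stationary point of the relaxed problem has energy equivalent to $\E/\beta$ as $\beta\to0$, where $\E$ is the value of an optimal experimental design problem, and concentrates on the contact set of this design. If that set has zero capacity, there is exactly one stationary point for small $\beta$. If it consists of nondegenerate points near which the wall is smooth and carries its surface measure, the graph of the optimal distribution is asymptotically a union of explicit half-ellipsoids of size $\beta^{1/n}$: Wigner semicircle laws in the plane and Hertz contact pressures in space. We then also find the second term of the minimal energy. In smooth simply connected planar rooms the nondegeneracy is generic.
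\end{abstract}

\section{Introduction}

We consider the parametric optimization problem of Magoul\`es, Menoux and Rozanova-Pierrat \cite{MMR}. A room $\Omega\subset\R^n$, $n\ge2$, has a wall $\Gamma$ of fixed shape. A quantity $\beta$ of porous material is spread on $\Gamma$ with a density $\chi$, which enters the Robin condition of the Helmholtz system \eqref{Helm}. The aim is to minimize the acoustical energy integrated over a range of frequencies. As in \cite{MMR}, the pair $(\Omega,\mu)$ is a \emph{Sobolev admissible domain}:
\begin{enumerate}
\item[(a)] $\Omega$ is a bounded $(\varepsilon,\infty)$-domain \cite{Jones}, that is, a uniform domain;
\item[(b)] $\mu$ is a finite Borel measure with support $\partial\Omega$, and $\mu(B(x,r))\le c_dr^d$ for $x\in\partial\Omega$, $r\le1$ and some $d\in]n-2,n[$.
\end{enumerate}
It is shown in \cite{MMR} that the relaxed problem, where $0\le\chi\le1$, has a minimizer, and the derivative of the energy is computed there. The minimizers themselves are only approached numerically. The motivation is the cost of the porous material, which suggests the following question: \emph{if very little material is available, where should it go, and in what shape?}

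The optimization of the shape of the wall is treated in \cite{MNOR,HRT}. For a fixed wall, the closest qualitative results known to us are those of Mazari and Privat \cite{MP}, which concern a real Robin coefficient and positive solutions in $C^2$ domains. They prove that minimizers of increasing criteria are not characteristic functions. For the compliance and a small mass they find the minimizer explicitly \cite[Theorem V]{MP}, and it is spread over the whole boundary. Their setting has no resonances. For waves, it is classical that a weak absorber damps a mode $\phi$ at a rate proportional to $\int\chi\phi^2$ \cite{MB}. Criteria built from finitely many such integrals are optimized, for interior actuators and sensors, in \cite{HH,PTZ}, and the optimizers are characteristic functions. A small-volume blow-up of optimal sets for a principal eigenvalue is carried out in \cite{MPV}.

We work with the exact energy, under an assumption (H1) of simple and excited resonances. Theorem \ref{ThLoc} holds on all Sobolev admissible domains. It identifies the limit $\beta\to0$ with a weighted A-optimal design problem of statistics \cite{Kiefer}, and shows that all stationary distributions concentrate on its contact set $Z$. If $Z$ has zero capacity and $\beta$ is small, the minimizer is the only stationary distribution, so there are no spurious local minima.

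Our main result is Theorem \ref{ThShape}. It requires the wall to be smooth near $Z$, with its surface measure, and the points of $Z$ to be nondegenerate. The first-order damping rates suggest solid patches at these points. The true optimum is different: it has height and width of order $\beta^{1/n}$, and the profile of a half-ellipsoid. The reason is that the material lowers the pressure around itself, so that its particles repel each other by a Coulomb force. Half-ellipsoids are classical as equilibrium measures in a quadratic field \cite{Hertz,ST}; see \cite{ERW} for the related thin obstacle problem. What we prove is that the acoustical optimum takes this shape, uniformly and with identified centres, masses and axes.

In Section \ref{SecModel} we introduce the model and describe its solution near a resonance. In Section \ref{SecOpt} we state the two theorems. We prove the localization in Subsection \ref{SsLoc}, the uniqueness in Subsection \ref{SsUniq}, and Theorem \ref{ThShape} in Subsections \ref{SsShape} and \ref{SsMass}. Section \ref{SecEx} treats the rectangle, the disc and generic planar rooms.

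\section{Model and its behaviour near the resonances}\label{SecModel}

Let $\Gamma$ and $\Gamma_{Dir}$ be disjoint compact subsets of $\partial\Omega$ with $\Gamma=\supp(\mu|_\Gamma)\neq\emptyset$. The set $\Gamma_{Dir}$ may be empty, and $\Gamma_{Neu}$ is the rest of the boundary. The wave number $k$ runs over a compact interval $I\subset]0,\infty[$. The material is described by a Lipschitz function $\alpha(k)=a(k)-ib(k)$ with $a,b>0$. The source $F\in L^\infty(\Omega)$ does not depend on $k$ and vanishes near $\Gamma$. We consider
\begin{equation}\label{Helm}
\begin{cases}(\Delta+k^2)u=F\ \text{ in }\Omega,\\
\partial_nu=0\ \text{ on }\Gamma_{Neu},\quad u=0\ \text{ on }\Gamma_{Dir},\quad \partial_nu+\alpha(k)\chi u=0\ \text{ on }\Gamma.\end{cases}
\end{equation}
Let $V$ be the space of functions of $H^1(\Omega)$ with zero trace on $\Gamma_{Dir}$, with the $H^1$ norm. All pairings are bilinear. Define operators from $V$ to $V'$ by $\langle-\Delta u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ and $\langle T_hu,v\rangle=\int_\Gamma huv\,d\mu$. Then \eqref{Helm} means
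\[\mathcal Lu=-F,\qquad \mathcal L=-\Delta-k^2+\alpha T_\chi .\]
We take the energy used in the computations of \cite{MMR}, and the relaxed admissible class:
\[\hat J(\chi)=\int_I\int_\Omega|u(k,\chi)|^2dx\,dk,\qquad
U^*_{ad}(\beta)=\Big\{\chi\in L^\infty(\Gamma,\mu)\ \Big|\ 0\le\chi\le1,\ \int_\Gamma\chi\,d\mu=\beta\Big\}.\]
We do not normalize $\mu(\Gamma)$. A \emph{resonance} is a $k>0$ such that $k^2$ is an eigenvalue of $-\Delta$ on $V$. We always assume the following.

\medskip\noindent\textbf{(H1)} \emph{The resonances $k_1,\dots,k_N$ in $I$, $N\ge1$, are interior to $I$ and simple. Their real $L^2$-normalized eigenfunctions $\phi_j$ satisfy $F_j:=\int_\Omega F\phi_j\ne0$ and $\phi_j\not\equiv0$ on $\Gamma$.}\medskip

We write $\alpha_j=a_j-ib_j=\alpha(k_j)$ and
\[c_j=\frac{\pi|F_j|^2}{2k_jb_j},\qquad M_j=\int_\Gamma\chi\phi_j^2\,d\mu .\]
The symbols $O$ and $o$ refer to $\beta\to0$ and are uniform in $k$ and $\chi$.

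We use two facts on admissible domains. First, $H^1(\Omega)$ embeds in $L^{s_0}(dx+d\mu)$ for some $s_0>2$, and compactly in $L^2(dx+d\mu)$; see \cite{Jones}, \cite[Section 1.4]{Mazya} and \cite{HRT}. Second, the $\phi_j$ are continuous on $\overline\Omega\setminus\Gamma_{Dir}$, because the Neumann form of a uniform domain satisfies the parabolic Harnack inequality up to the boundary \cite[Chapter 3]{GS}.

Fix $s<\infty$ whose conjugate exponent satisfies $2s'<s_0$. Let $\M$ be the space of $g\in V$ with finite norm
\[\|g\|_\M=\|g\|_V+\|g\|_\infty+\sup\{\|v\nabla g\|_{L^2}\mid\|v\|_V\le1\}.\]
It is an algebra, and $\|gv\|_V\le C\|g\|_\M\|v\|_V$.

\begin{lemma}\label{LemM}
If $g\in V$ solves $-\Delta g=\lambda g+f+h\mu$, with $\lambda$ in a bounded subset of $\R$, then
\[\|g\|_\M\le C\varkappa,\qquad\varkappa:=\|g\|_V+\|f\|_{L^s(\Omega)}+\|h\|_{L^s(\Gamma,\mu)}.\]
\end{lemma}
\begin{proof}
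We may take $g$ real. Put $\tilde g=|g|+\varkappa$. For $l\ge1$, testing with the usual truncations of $\operatorname{sgn}(g)(\tilde g^{2l-1}-\varkappa^{2l-1})$ gives $\|\tilde g^l\|_{H^1}\le Cl\|\tilde g^l\|_{L^{2s'}(dx+d\mu)}$. Since $2s'<s_0$, Moser's iteration yields $\|g\|_\infty\le C\varkappa$. Testing with $gv^2$, for real bounded $v\in V$, then gives
$\|v\nabla g\|_{L^2}^2\le C\varkappa\|v\nabla g\|_{L^2}\|v\|_V+C\varkappa^2\|v\|_V^2$.
\end{proof}

Split $I$ into closed intervals $I_j$, each containing $k_j$ in its interior and no other resonance. For $k\in I_j$ let $G=G_{j,k}:V'\to V$ be the reduced resolvent, defined by
\[(-\Delta-k^2)G\ell=\ell-\langle\ell,\phi_j\rangle\phi_j,\qquad\textstyle\int_\Omega\phi_j\,G\ell=0 .\]
It is symmetric and smooth in $k$. H\"older's inequality and Lemma \ref{LemM} give
$\|T_\chi\|_{V\to V'}+\|GT_\chi\|_{\M\to\M}\le C\beta^{1/s}$ on $U^*_{ad}(\beta)$. For small $\beta$ we can therefore perform a Lyapunov--Schmidt reduction, with
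\[G^\chi=(1+\alpha GT_\chi)^{-1}G,\qquad\varphi=\phi_j-\alpha G^\chi T_\chi\phi_j,\qquad D=k_j^2-k^2+\alpha\langle T_\chi\phi_j,\varphi\rangle .\]
The operator $G^\chi$ is symmetric, and $\varphi=\phi_j-\alpha GT_\chi\varphi$.

\begin{lemma}\label{LemRes}
For small $\beta$, $\chi\in U^*_{ad}(\beta)$ and $k\in I_j$,
\begin{gather}
\|\varphi-\phi_j\|_\M+\|G^\chi-G\|_{V'\to V}\le C\beta^{1/s},\qquad\|\varphi-\phi_j\|_V^2\le C\beta^{1/s}M_j,\label{phi}\\
D=k_j^2-k^2+\alpha M_j\big(1+O(\beta^{1/s})\big),\qquad|D|\asymp|k-k_j|+M_j .\label{D}
\end{gather}
If $D\ne0$, then $\mathcal L$ is invertible, with inverse
\begin{equation}\label{Res}
\mathcal R\ell=G^\chi\ell+D^{-1}\langle\ell,\varphi\rangle\varphi .
\end{equation}
The state $u=-\mathcal RF$ and the adjoint state $p=2\mathcal R\bar u$ satisfy, in $\M$,
\begin{equation}\label{up}
u=A_1\varphi+O(1),\qquad p=A_2\varphi+O(|D|^{-1}),
\end{equation}
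where $A_1=-D^{-1}\int_\Omega F\varphi$ and $A_2=2D^{-1}\bar A_1\|\varphi\|_{L^2}^2$. Moreover,
\begin{equation}\label{AA}
|A_1|^2\|\varphi\|_{L^2}^2=\frac{|F_j|^2+O(\beta)}{|D|^2},\qquad A_1A_2=\frac{2|F_j|^2+O(\beta)}{|D|^2D}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from the Neumann series. By Cauchy--Schwarz, $\|T_\chi\phi_j\|_{V'}^2\le\|T_\chi\|M_j$. This gives the second bound and the formula for $D$. Hence $|\operatorname{Im}D|\ge cM_j$ and $|k-k_j|\le C(|D|+M_j)$, which completes \eqref{D}.

From the definitions, $\mathcal LG^\chi\ell=\ell-\langle\ell,\varphi\rangle\phi_j$ and $\mathcal L\varphi=D\phi_j$. So \eqref{Res} is a right inverse of $\mathcal L$, which is Fredholm of index zero. Since $G^\chi$ is bounded from $L^\infty(\Omega)$ to $\M$, \eqref{up} follows. Finally,
$\int F\varphi=F_j-\alpha\int\chi\phi_jG^\chi F\,d\mu=F_j+O(\beta)$, and $\|\varphi\|_{L^2}^2=1+\|\varphi-\phi_j\|_{L^2}^2=1+O(\beta)$.
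\end{proof}

If some $M_j$ is zero, then $\hat J(\chi)=+\infty$. Otherwise, for $l\ge2$,
\[\int_{I_j}|D|^{-l}dk\le CM_j^{1-l},\qquad\int_{I_j}|k-k_j|\,|D|^{-l}dk=o(M_j^{1-l}).\]
Substitute $k^2=k_j^2+M_j(a_j+\tau)$. Then $D/M_j\to-\tau-ib_j$, and dominated convergence gives, component by component,
\begin{equation}\label{Int}
2k_j\int_{I_j}\Big(\frac1{|D|^2},\frac1{|D|^2D},\frac1{|D|^4},\frac1{|D|^2D^2}\Big)dk\sim
\Big(\frac{\pi}{b_jM_j},\frac{i\pi}{2b_j^2M_j^2},\frac{\pi}{2b_j^3M_j^3},\frac{-\pi}{4b_j^3M_j^3}\Big).
\end{equation}
In particular,
\begin{equation}\label{J0}
\hat J(\chi)=(1+o(1))\sum_j c_j/M_j .
\end{equation}

\section{Parametric optimization for a small quantity of material}\label{SecOpt}

By compactness of the trace, weak$^*$ convergence of $\chi$ implies norm convergence of $T_\chi$. So, for small $\beta$, Fatou's lemma shows that $\hat J$ has a minimizer in $U^*_{ad}(\beta)$. The minimum is finite, as one sees by taking $\chi$ constant. Where it is finite, $\hat J$ is smooth. The derivative of $u$ in the direction $h$ is $-\alpha\mathcal RT_hu$, so that, as in \cite{MMR},
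\begin{equation}\label{w}
\hat J'(\chi)h=-\beta^{-2}\int_\Gamma wh\,d\mu,\qquad w:=\beta^2\int_I\Re(\alpha up)\,dk .
\end{equation}

\begin{definition}
A distribution $\chi\in U^*_{ad}(\beta)$ is \emph{stationary} if $\hat J(\chi)<\infty$ and $\hat J'(\chi)(\chi'-\chi)\ge0$ for all $\chi'\in U^*_{ad}(\beta)$.
\end{definition}
All local minimizers of finite energy are stationary.

\begin{definition}[Limit design problem]
Let $\Psi=(\phi_1^2,\dots,\phi_N^2)$ and $W_\xi=\xi\cdot\Psi$ for $\xi\in\R^N$. For a probability measure $\nu$ on $\Gamma$ let $m(\nu)=\int\Psi\,d\nu$, and set
\[\E=\min_\nu\sum_j\frac{c_j}{m_j(\nu)}.\]
By strict convexity all optimal $\nu$ have the same vector $m(\nu)=m^*$. We put $\xi_j^*=c_j/(m_j^*)^2$ and $W=W_{\xi^*}$. The \emph{contact set} $Z$ is the set of maximum points of $W$ on $\Gamma$.
\end{definition}
The first-order condition of this convex problem is the equivalence theorem of design theory \cite{Kiefer}: a measure $\nu$ with all $m_j(\nu)>0$ is optimal if and only if it is carried by the maximum points on $\Gamma$ of $\sum_jc_jm_j(\nu)^{-2}\phi_j^2$. In particular $\max_\Gamma W=\E$.

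\begin{theorem}\label{ThLoc}
Assume (H1), and let $\chi_\beta\in U^*_{ad}(\beta)$ be any stationary distributions.
\begin{enumerate}
\item As $\beta\to0$, $\beta\hat J(\chi_\beta)\to\E$ and $m(\chi_\beta\mu/\beta)\to m^*$. Every neighbourhood of $Z$ contains $\supp\chi_\beta$ for small $\beta$.
\item If $Z$ has zero $H^1(\R^n)$-capacity, for instance if it is finite, then for small $\beta$ there is exactly one stationary distribution.
\end{enumerate}
\end{theorem}

For the shape of this distribution we need a local assumption. The boundary remains arbitrary away from $Z$.

\medskip\noindent\textbf{(H2)} \emph{The set $Z=\{x_1,\dots,x_K\}$ is finite. Near each $x_i$, $\Omega$ lies on one side of a $C^\infty$ hypersurface which is contained in $\Gamma$, and $\mu$ is its surface measure. The Hessian $-Q_i$ of $W|_\Gamma$ at $x_i$ is negative definite.}\medskip

Let $E$ be the standard fundamental solution of $-\Delta$ in $\R^n$, and $\omega_n$ the volume of the unit ball. For a density $\sigma$ on a hypersurface, $E*\sigma$ is its single layer potential. The next lemma is classical.

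\begin{lemma}\label{LemH}
Let $\gamma>0$ and $Q=\operatorname{diag}(q_1,\dots,q_{n-1})>0$. There are unique $\rho_1,\dots,\rho_{n-1}>0$ with
\begin{equation}\label{axes}
q_l=\frac{\gamma}{\omega_n}\int_0^\infty\frac{d\tau}{(\rho_l^2+\tau)\Pi(\tau)},\qquad\Pi(\tau)^2=\tau\prod_l(\rho_l^2+\tau).
\end{equation}
On $\R^{n-1}$ set
\[H(y)=\frac2{\omega_n\rho_1\cdots\rho_{n-1}}\Big(1-\sum_l\frac{y_l^2}{\rho_l^2}\Big)_+^{1/2},\qquad H^t(y)=t^{1/n}H(t^{-1/n}y),\qquad H^0=0 .\]
For $t>0$, $\sigma=\gamma H^t$ is the only continuous, compactly supported $\sigma\ge0$ of mass $\gamma t$ such that, for some constant $\lambda$,
\begin{equation}\label{Frost}
2E*\sigma+\tfrac12Qy\cdot y\ge\lambda\ \text{ on }\R^{n-1},\ \text{ with equality on }\supp\sigma .
\end{equation}
If $n\ge3$, then $\lambda=\kappa t^{2/n}$ with $\kappa=\frac{\gamma}{2\omega_n}\int_0^\infty d\tau/\Pi$, and $\int(Qy\cdot y)H=\frac{2(n-2)}{n+2}\kappa$.
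\end{lemma}
\begin{proof}
For $n=2$, \eqref{axes} reads $\rho_1^2=2\gamma/(\pi q_1)$. For $n\ge3$ it is the critical point equation of $\sum q_l\rho_l^2+\frac{2\gamma}{\omega_n}\int d\tau/\Pi$. This is a strictly convex function of $(\rho_l^2)$, which tends to $+\infty$ at infinity and at the boundary of the positive orthant.

The density $H$ is the projection of the uniform probability measure of a solid ellipsoid. Letting the last axis tend to zero in Dirichlet's formula for the potential of an ellipsoid (see \cite{DF}, and \cite{ST} for the semicircle) gives
\[(E*H)(0)-(E*H)(y)=\frac1{4\omega_n}\int_0^\infty\min\Big(1,\sum_l\frac{y_l^2}{\rho_l^2+\tau}\Big)\frac{d\tau}{\Pi(\tau)},\]
and $2\gamma(E*H)(0)=\kappa$ if $n\ge3$. This proves \eqref{Frost} for $t=1$, and by scaling for all $t$. If $\sigma$ and $\sigma'$ are two solutions, then $\sigma-\sigma'$ has zero mass and nonpositive Coulomb energy, so it vanishes. Finally $\int y_l^2H=\rho_l^2/(n+2)$. Euler's identity for $\int d\tau/\Pi$, which is homogeneous of degree $2-n$ in $\rho$, gives $\sum q_l\rho_l^2=2(n-2)\kappa$.
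\end{proof}

Under (H2), put $\gamma_i=4\sum_ja_j\xi_j^*\phi_j(x_i)^2$. Let $H_i$ and $\kappa_i$ be given by Lemma \ref{LemH} for $(\gamma_i,Q_i)$, on the tangent plane at $x_i$. For $n=2$ set $\kappa_i=\gamma_i/(2\pi)$. The weights of the optimal designs form the nonempty polytope
\[\T=\Big\{t\in[0,1]^K\ \Big|\ \sum_it_i=1,\ \sum_it_i\Psi(x_i)=m^*\Big\}.\]
Let $t^*$ be the unique minimizer on $\T$ of the strictly convex function $\sum_i\kappa_it_i^{1+2/n}$. Our main result is the following.

\begin{theorem}\label{ThShape}
Assume (H1) and (H2). For small $\beta$ the unique minimizer $\chi_\beta$ is continuous and vanishes outside the balls $B(x_i,C\beta^{1/n})$. Uniformly near $x_i$,
\begin{equation}\label{Profile}
\chi_\beta(x)=H_i^{\beta t_i^*}(y)+o(\beta^{1/n}),
\end{equation}
where $y$ is the projection of $x-x_i$ on the tangent plane. Moreover,
\begin{equation}\label{Energy}
\beta\hat J(\chi_\beta)=\E+\Big(\frac n{n+2}\sum_i\kappa_i(t_i^*)^{1+2/n}+o(1)\Big)\epsilon_\beta,\qquad
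\epsilon_\beta=\begin{cases}\beta\log(1/\beta),&n=2,\\ \beta^{2/n},&n\ge3.\end{cases}
\end{equation}
\end{theorem}

In the plane, the leading term of \eqref{Profile} is the semicircle law
$\frac{Q_i}{\gamma_i}\big(\frac{2\gamma_it_i^*\beta}{\pi Q_i}-y^2\big)_+^{1/2}$.

\begin{remark}
The algorithm of \cite{MMR} ends by setting the largest values of $\chi$ to $1$ and the others to $0$. Suppose that the half-ellipsoid at $x_1$ is strictly the tallest. It exceeds the others on a set of measure at least $c\beta^{1-1/n}\gg\beta$, so this rounding moves all the material to $x_1$. By \eqref{J0}, $\beta\hat J$ then tends to $\sum_jc_j/\phi_j(x_1)^2$, which is larger than $\E$ unless $\Psi(x_1)=m^*$. In that situation the rounding loses at leading order.
\end{remark}

\subsection{Localization of the stationary distributions}\label{SsLoc}

We prove the first part of Theorem \ref{ThLoc}. Write $\chi=\chi_\beta$, $\nu=\chi\mu/\beta$ and $m=m(\nu)$, so that $M_j=\beta m_j$. Along with $w$, consider
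\[\gamma:=2\beta^2\int_I\Re(\alpha^2up)\,dk .\]
By \eqref{up}, $up=A_1A_2\varphi^2+O(|D|^{-2})$. Since $\Re(i\alpha_j)=b_j$ and $\Re(i\alpha_j^2)=2a_jb_j$, \eqref{AA} and \eqref{Int} give, uniformly in space,
\begin{equation}\label{wg}
w=\sum_j\frac{c_j}{m_j^2}\big(\phi_j^2+o(1)\big),\qquad\gamma=\sum_j\frac{4a_jc_j}{m_j^2}\big(\phi_j^2+o(1)\big).
\end{equation}
Let $\underline m=\min_jm_j$. Testing stationarity with the constant distribution gives $\int w\,d\nu\ge\mu(\Gamma)^{-1}\int_\Gamma w\,d\mu$. By \eqref{wg} and (H1), this implies $C/\underline m\ge(c-o(1))/\underline m^2$. So $\underline m$ is bounded away from zero.

Since $\chi$ maximizes $\int w\chi\,d\mu$ for this fixed $w$, there is a multiplier $\Lambda$ such that, $\mu$-a.e.\ on $\Gamma$,
\begin{equation}\label{KKT}
\chi=1\ \text{ where }w>\Lambda,\qquad\chi=0\ \text{ where }w<\Lambda .
\end{equation}
Along a subsequence $\nu$ converges weakly to some $\nu_0$. Then $w\to W_0:=\sum c_jm_j(\nu_0)^{-2}\phi_j^2$ uniformly. We have $\mu(\Gamma\cap\{w>\Lambda\})\le\beta$, the function $W_0$ is continuous on $\Gamma$, and $\Gamma=\supp(\mu|_\Gamma)$. Hence $\liminf\Lambda\ge\max_\Gamma W_0$. By \eqref{KKT}, $W_0\ge\Lambda-o(1)$ on $\supp\chi$. So $\Lambda\to\max_\Gamma W_0$, and $\nu_0$ is carried by the maximum points of $W_0$. Thus $\nu_0$ is optimal and $W_0=W$. With \eqref{J0}, this proves the first part. We also record that
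\begin{equation}\label{lim}
\Lambda\to\E,\qquad w\to W\quad\text{and}\quad\gamma\to4\sum_ja_j\xi_j^*\phi_j^2\quad\text{uniformly}.
\end{equation}

\subsection{Second derivative of the energy and uniqueness}\label{SsUniq}

For real $h\in L^\infty(\Gamma,\mu)$ put $X_j=\int h\phi_j^2d\mu$ and $Y=\|h\mu\|_{V'}$. Write $G_j=G_{j,k_j}$.

\begin{lemma}\label{LemHess}
Uniformly in $h$, and in $\chi\in U^*_{ad}(\beta)$ with $M_j\ge\beta m_j^*/2$ for all $j$,
\[\hat J''(\chi)[h,h]=\sum_j\Big(\frac{2c_j}{M_j^3}X_j^2+\frac{4a_jc_j}{M_j^2}\langle T_h\phi_j,G_jT_h\phi_j\rangle\Big)+o\Big(\frac{\sum_jX_j^2}{\beta^3}+\frac{Y^2}{\beta^2}\Big).\]
\end{lemma}
\begin{proof}
For fixed $k\in I_j$, the second derivative of $\|u\|_{L^2}^2$ is
\[2|\alpha|^2\|\mathcal RT_hu\|_{L^2}^2+2\Re\big(\alpha^2\langle T_hp,\mathcal RT_hu\rangle\big).\]
Let $X=\int h\varphi^2d\mu$. Since $\|T_hg\|_{V'}\le CY\|g\|_\M$, \eqref{up} gives
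\[\langle T_hu,\varphi\rangle=A_1X+O(Y),\qquad\langle T_hp,\varphi\rangle=A_2X+O(Y/|D|).\]
By \eqref{Res} and \eqref{AA}, the second derivative equals
\[2\big(|F_j|^2+O(\beta)\big)\Big[\frac{|\alpha X|^2}{|D|^4}+2\Re\frac{\alpha^2X^2}{|D|^2D^2}+2\Re\frac{\alpha^2\langle T_h\varphi,G^\chi T_h\varphi\rangle}{|D|^2D}\Big]+O\Big(\frac{|X|Y}{|D|^3}+\frac{Y^2}{|D|^2}\Big).\]
By \eqref{phi},
\begin{gather*}
|X-X_j|\le Y\|\varphi^2-\phi_j^2\|_V=o(\beta^{1/2})Y,\\
\langle T_h\varphi,G^\chi T_h\varphi\rangle=\langle T_h\phi_j,G_jT_h\phi_j\rangle+O\big((\beta^{1/s}+|k-k_j|)Y^2\big).
\end{gather*}
We integrate over $I_j$, using \eqref{Int} and $|\alpha_j|^2-\Re\alpha_j^2=2b_j^2$. The errors have the stated size, because $2|X_j|Y\beta^{-5/2}\le X_j^2\beta^{-3}+Y^2\beta^{-2}$.
\end{proof}

The form $G_j$ has a negative direction for each eigenvalue below $k_j^2$. The localization removes these directions. Suppose that $Z$ has zero capacity. We claim that $Z$ has a neighbourhood $\mathcal O$ such that
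\begin{equation}\label{coerc}
\langle h\mu,G_j(h\mu)\rangle\ge\tfrac12\|h\mu\|_{V'}^2\quad\text{for all real bounded $h$ supported in }\Gamma\cap\mathcal O .
\end{equation}
Otherwise there are counterexamples $h_l\mu$ of norm one whose supports shrink to $Z$. Zero capacity provides smooth $\zeta_l$ with values in $[0,1]$, equal to $1$ near $Z$ and tending to $0$ in $H^1$. For bounded $v\in V$ we have $(1-\zeta_l)v\to v$, so the functions vanishing near $Z$ are dense in $V$. Hence $h_l\mu\rightharpoonup0$ in $V'$. The operator $G_j-(1-\Delta)^{-1}$ is compact from $V'$ to $V$. So $\langle h_l\mu,G_j(h_l\mu)\rangle\to1$, a contradiction.

Shrink $\mathcal O$ so that $W\ge\E/2$ on $\Gamma\cap\mathcal O$. The functions $g_j=\xi_j^*\phi_j/\max(W,\E/2)$ belong to $\M$, and $\sum_jg_j\phi_j=1$ on $\Gamma\cap\mathcal O$. Thus $Y\le C\sum_j\|T_h\phi_j\|_{V'}$ for $h$ supported in $\mathcal O$. We apply \eqref{coerc} to $h\phi_j$. Since $a_j>0$, Lemma \ref{LemHess} shows that, for small $\beta$, $\hat J$ is strictly convex on the convex set
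\[\{\chi\in U^*_{ad}(\beta)\mid\supp\chi\subset\mathcal O,\ M_j\ge\beta m_j^*/2\text{ for all }j\}.\]
By Subsection \ref{SsLoc}, this set contains all stationary distributions for small $\beta$. So there is only one, and Theorem \ref{ThLoc} is proved.

\subsection{Local shape of the optimal distribution}\label{SsShape}

We now assume (H2) and put $r=\beta^{1/n}$. Let $B_i$ be small disjoint balls centred at the $x_i$, on which $F=0$ and $\gamma\ge c>0$. We shrink them finitely many times, independently of $\beta$, without changing notation.

We use the regularity theorem for the Signorini problem (\cite{Ural}, see also \cite[Section 5]{KRS}). There are $s_1<\infty$ and $\theta\in]0,1[$ with the following property. Let $\partial\Omega$ be smooth in a ball $B$, and let $v\in H^1(\Omega\cap B)$ be a variational solution of
\[-\Delta v=f\ \text{ in }\Omega\cap B,\qquad v\le0,\quad\partial_nv\le0,\quad v\,\partial_nv=0\ \text{ on }\partial\Omega\cap B .\]
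Then, for a smaller concentric ball $B'$,
\begin{equation}\label{Sig}
\|v\|_{C^{1,\theta}(\overline\Omega\cap B')}\le C\big(\|v\|_{L^2(\Omega\cap B)}+\|f\|_{L^{s_1}(\Omega\cap B)}\big).
\end{equation}
The constant is uniform over boundaries that are graphs bounded in $C^3$.

\medskip\noindent\emph{Step 1: the equation for $w$.} By \eqref{up}, $|D|u$ and $|D|^2p$ are bounded. Near $x_i$ they also have bounded Laplacians and normal derivatives. So they are bounded there in every Sobolev space of order one with finite exponent. The product rule gives, weakly in $B_i$,
\begin{equation}\label{eqw}
-\Delta w=f:=2\beta^2\int_I\Re\big[\alpha(k^2up+|u|^2-\nabla u\cdot\nabla p)\big]dk,\qquad\partial_nw=-\gamma\chi .
\end{equation}
Since $\beta^2\int|D|^{-3}dk\le C$, the function $f$ is bounded in $L^{s_1}$, and $\gamma$ is bounded in $C^{0,\theta}$.

\medskip\noindent\emph{Step 2: the constraint $\chi\le1$ is inactive.} Let $e_0=(1-\Delta)^{-1}(\gamma\chi\mu)$ and $e_1=\|(w-\Lambda)_+\|_{L^\infty(\Gamma)}$. By Lemma \ref{LemM} and \eqref{lim}, both $\|e_0\|_\infty$ and $e_1$ tend to $0$. Let $e$ minimize
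\[\tfrac12\|e\|_V^2-\int_\Gamma\gamma\chi e\,d\mu=\tfrac12\|e-e_0\|_V^2+\text{const}\]
among the real $e\in V$ with $w+e\le\Lambda$ on $\Gamma$. This class is nonempty because $\Gamma\cap\Gamma_{Dir}=\emptyset$. The competitors $\min(e,e_0)$ and $\max(e,-e_1)$ do not increase the functional, the latter because $\gamma\chi\ge0$. So $-e_1\le e\le e_0$, and $\tilde w:=w+e\to W$ uniformly.

Outside any neighbourhood of $Z$, we thus have $\tilde w\le\Lambda-c$ on $\Gamma$ for small $\beta$. In $B_i$, by \eqref{eqw}, $\tilde w-\Lambda$ solves the Signorini problem with right-hand side $f-e$. By \eqref{Sig}, $\tilde w$ is bounded in $C^{1,\theta}$ and tends to $W$ in $C^1$. Since $\partial_nW=0$, the flux $\sigma=-\partial_n\tilde w\ge0$ is bounded in $C^{0,\theta}$ and tends to $0$ uniformly. In particular $\sigma<\gamma$ on each $\Gamma\cap B_i$.

Extend $\sigma$ by zero. A partition of unity gives $(e,v)_V=\int(\gamma\chi-\sigma)v\,d\mu$ for all bounded $v\in V$. We take $v=e$ and use $\sigma(\tilde w-\Lambda)=0$:
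\[\|e\|_V^2=\int_\Gamma\gamma\chi(\tilde w-\Lambda)\,d\mu-\int_\Gamma(\gamma\chi-\sigma)(w-\Lambda)\,d\mu .\]
The first integrand is nonpositive. The second is nonnegative, by \eqref{KKT} and $0\le\sigma<\gamma$. Hence $e=0$. So $w-\Lambda$ itself solves the Signorini problem, and $\chi=\sigma/\gamma$ is bounded in $C^{0,\theta}$.

\medskip\noindent\emph{Step 3: $\sigma$ is an equilibrium measure.} By Schauder estimates, $|D|u$ and $|D|^2p$ are now bounded in $C^{1,\theta}$ near $x_i$. So $f$ is bounded in $C^{0,\theta}$. Let $\sigma_i$ be the part of $\sigma$ in $B_i$, and set
\[U_i=2E*\sigma_i,\qquad P_i=w+U_i .\]
The jump relation gives $-\Delta P_i=f$ and $\partial_nP_i=2\mathcal K\sigma_i$. Here $\mathcal K$ has kernel $\partial_{n_x}E(x-z)=O(|x-z|^{2-n})$. It is a pseudodifferential operator of order $-1$ \cite[Chapter 7, \S11]{Taylor}, so it maps $C^{0,\theta}$ to $C^{1,\theta}$. Thus $P_i$ is bounded in $C^{2,\theta}$. It tends to $W$ uniformly, hence in $C^2(\overline\Omega\cap B_i)$.

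By (H2), $P_i$ has a unique maximum point $x_i^\beta$ on $\Gamma\cap B_i$. It tends to $x_i$, and $P_i(x_i^\beta)-P_i(x)\asymp|x-x_i^\beta|^2$ on $\Gamma\cap B_i$. Step 2 says that
\begin{equation}\label{F}
U_i\ge P_i-\Lambda\ \text{ on }\Gamma\cap B_i,\ \text{ with equality on }\supp\sigma_i .
\end{equation}
Put $t_i^\beta=\nu(B_i)$, so that $\int\sigma_i\,d\mu=\beta t_i^\beta(\gamma_i+o(1))$. We pass to a subsequence along which $t^\beta\to t$ and, for each $i$, either $\sigma_i\equiv0$ always or $\sigma_i\not\equiv0$ always. Steps 4 and 5 concern the second case.

\medskip\noindent\emph{Step 4: size of the support.} Let $x'\in\supp\sigma_i$ be farthest from $x_i^\beta$, at distance $R$. For a small $c>0$ and $x\in\Gamma\cap B(x_i^\beta,cR)$, \eqref{F} gives
\[U_i(x)-U_i(x')\ge P_i(x)-P_i(x')\ge c'R^2 .\]
For $z\in\supp\sigma_i$ we have $|x'-z|\le2R$. So the mean over these $x$ of $E(x-z)-E(x'-z)$ is at most $CR^{2-n}$, also when $n=2$. Hence $R^2\le C\beta R^{2-n}$, that is, $R\le Cr$.

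\medskip\noindent\emph{Step 5: blow-up.} Set $\hat\sigma(y)=\sigma_i(x_i^\beta+ry)/r$ on the dilated wall, and $\hat U=2E*\hat\sigma$. The density $\hat\sigma$ has bounded support and mass $\gamma_it_i+o(1)$. We have
\[U_i(x_i^\beta+ry)=r^2\hat U(y)+C_\beta,\]
where $C_\beta=0$ if $n\ge3$ and $C_\beta=\frac1\pi\log\frac1r\int\sigma_i\,d\mu$ if $n=2$. Therefore
\[\hat w(y):=r^{-2}\big(w(x_i^\beta+ry)-\Lambda\big)=\hat P(y)-\hat U(y)+\lambda_\beta,\]
with $\hat P(y)=r^{-2}(P_i(x_i^\beta+ry)-P_i(x_i^\beta))$ and $\lambda_\beta=r^{-2}(P_i(x_i^\beta)-\Lambda-C_\beta)$.

We check that the three terms are locally bounded. At $x_i^\beta$ the tangential gradient of $P_i$ vanishes, and $|\partial_nP_i|\le Cr\|\sigma_i\|_\infty$ by Step 4. So $\hat P$ is locally bounded. Averaging $\hat w\le0$ over a unit ball of the dilated wall gives $\lambda_\beta\le C$. On $\supp\hat\sigma$ we have $\hat w=0$, and $\hat U$ is locally bounded below, so $\lambda_\beta\ge-C$. It follows that $\hat U\le C$ on $\supp\hat\sigma$, and then everywhere by the maximum principle.

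Thus $\hat w$ is locally bounded, and it solves the Signorini problem with the bounded right-hand side $f(x_i^\beta+ry)$. By \eqref{Sig}, $\hat\sigma=-\partial_n\hat w$ is bounded in $C^{0,\theta}$. Write the dilated wall as a graph over its tangent plane. Along a further subsequence, $\hat\sigma$ converges uniformly and $\lambda_\beta\to\lambda$. On the wall, $\hat P\to-\frac12Q_iy\cdot y$. So the limit satisfies \eqref{Frost}, with equality at one point at least. If $t_i>0$, Lemma \ref{LemH} identifies it. If $t_i=0$, the limit is zero and $\lambda=0$.

We conclude that, for every $i$ and uniformly in the tangential coordinate $y$,
\begin{equation}\label{loc}
r^{-1}\chi(x_i^\beta+ry)\to H_i^{t_i}(y).
\end{equation}
Moreover,
\begin{equation}\label{height}
P_i(x_i^\beta)-\Lambda=\big(\kappa_it_i^{2/n}+o(1)\big)\epsilon_\beta\ \text{ if }\sigma_i\not\equiv0,\qquad P_i(x_i^\beta)-\Lambda\le0\ \text{ if }\sigma_i\equiv0 .
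\end{equation}
For $n=2$, the main term in \eqref{height} comes from $C_\beta$.

\subsection{Centres, masses and the minimal energy}\label{SsMass}

It remains to prove that $x_i^\beta-x_i=o(r)$, that $t=t^*$, and that \eqref{Energy} holds. Write $\epsilon=\epsilon_\beta$. Put $\delta=\beta$ if $n=2$, and $\delta=r^{5/2}$ if $n\ge3$. Then
\[\beta+\epsilon^2=O(\delta),\qquad\delta=O(r^2),\qquad\delta=o(\epsilon),\qquad r^2=O(\epsilon),\qquad\epsilon=o(r).\]

\noindent\emph{Step 6: refined expansions.} On the smooth pieces $\Gamma\cap B_i$, the maps $h\mapsto G(h\mu)$ and $h\mapsto2E*h$ are classical pseudodifferential operators with the same principal symbol $|\zeta|^{-1}$ \cite[Chapter 7, \S11]{Taylor}. The rest of the boundary only contributes a smooth kernel, by local regularity. Their difference has order $-2$. So, uniformly for $k\in I_j$ and $x,z\in\Gamma\cap\bigcup B_i$, the kernel of $G$ is
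\[2E(x-z)+O(\varpi(x-z)),\qquad\varpi=1\ \text{ if }n=2,\qquad\varpi(x)=|x|^{5/2-n}\ \text{ if }n\ge3 .\]
Let $S=2E*\chi$. By Step 4 and \eqref{loc}, $|E|*\chi\le C\epsilon$ and $\varpi*\chi\le C\delta$ on these pieces. Also $|x||E(x)|\le C\varpi(x)$ for bounded $x$. The equation $\varphi=\phi_j-\alpha GT_\chi\varphi$ therefore gives first $\varphi=\phi_j+O(\epsilon)$, and then
\begin{equation}\label{fine}
\varphi=\phi_j(1-\alpha S)+O(\delta)\quad\text{on }\Gamma\cap\textstyle\bigcup B_i .
\end{equation}
Define $\xi_j=\beta^2\int_{I_j}\Re(\alpha A_1A_2)dk$ and $\xi_j'=2\beta^2\int_{I_j}\Re(\alpha^2A_1A_2)dk$. By \eqref{Int}, $\xi_j\to\xi_j^*$ and $\xi_j'\to4a_j\xi_j^*$. By \eqref{up} and \eqref{fine}, on $\Gamma\cap B_i$,
\[w=W_\xi-W_{\xi'}S+O(\delta),\qquad\gamma=W_{\xi'}+O(\epsilon),\qquad U_i=W_{\xi'}S+O(\delta).\]
Consequently
\begin{equation}\label{PW}
P_i-W_\xi=O(\delta),\qquad\nabla_\Gamma(P_i-W_\xi)=o(r)\quad\text{on }\Gamma\cap B_i .
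\end{equation}
The second estimate follows by interpolation, since $\delta=O(r^2)$ and $P_i-W_\xi\to0$ in $C^2$.

Next let $S_j=\int\phi_j^2S\,d\nu=O(\epsilon)$ and $D_0=k_j^2-k^2+\beta(\alpha_jm_j-\alpha_j^2S_j)$. By \eqref{fine} and the Lipschitz property of $\alpha$, we have $D-D_0=O(\beta|k-k_j|+\beta\delta)$. So $D=D_0(1+O(\delta))$. Write $D_0=-\tau-i\eta$, where $\eta=\beta b_j(m_j-2a_jS_j)$. Then $dk=(\frac1{2k_j}-\frac\tau{4k_j^3}+O(\tau^2+\beta))d\tau$, whence
\[\int_{I_j}\frac{dk}{|D_0|^2}=\frac\pi{2k_j\eta}+O(1),\qquad\int_{I_j}\frac{\alpha\,dk}{|D_0|^2D_0}=\frac{i\pi\alpha_j}{4k_j\eta^2}+O(\beta^{-1}).\]
The second formula and \eqref{AA} give
\begin{equation}\label{xi}
\xi_j=c_j/m_j^2+O(\epsilon).
\end{equation}
We have $u=A_1\varphi-G^\chi F$ with $G^\chi F\perp\phi_j$. By \eqref{phi}, $\|u\|_{L^2}^2=|A_1|^2\|\varphi\|_{L^2}^2+O(1+\beta^{1/2}/|D|)$. So the first formula gives
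\begin{equation}\label{J1}
\beta\hat J(\chi)=\sum_j\frac{c_j}{m_j-2a_jS_j}+O(\delta)=\sum_j\frac{c_j}{m_j}+\frac12\sum_i\int_{B_i}U_i\,d\nu+o(\epsilon).
\end{equation}

\noindent\emph{Step 7: the centres.} Let $\mathfrak e=|m-m^*|$. By \eqref{xi}, $|\xi-\xi^*|\le C\mathfrak e+o(r)$. By \eqref{PW}, $\nabla_\Gamma W_\xi(x_i^\beta)=o(r)$. Nondegeneracy then gives
\begin{equation}\label{centre}
|x_i^\beta-x_i|\le C\mathfrak e+o(r).
\end{equation}
The profiles in \eqref{loc} are even. Hence $\tilde m:=\sum_it_i^\beta\Psi(x_i^\beta)$ equals $m+o(r)$, and $|\sum_it_i^\beta\Psi(x_i)-m^*|\le C\mathfrak e+o(r)$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints \cite{Hoffman}. So there is $\tilde t\in\T$ with $|\tilde t-t^\beta|\le C\mathfrak e+o(r)$.

Put $d_i=W_\xi(x_i^\beta)-\Lambda$. By \eqref{height} and \eqref{PW}, $d_i\le C\epsilon$ for all $i$, and $|d_i|\le C\epsilon$ when $t_i^\beta>0$. When $t_i^\beta=0$ we have $\tilde t_i-t_i^\beta\ge0$. Therefore $\sum_i(\tilde t_i-t_i^\beta)d_i\le C\epsilon|\tilde t-t^\beta|$. Since $P_i(x_i)\le P_i(x_i^\beta)$, \eqref{PW} also gives $W_\xi(x_i)\le W_\xi(x_i^\beta)+o(r)|x_i-x_i^\beta|$. Thus
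\[\xi\cdot(m^*-\tilde m)=\sum_i\tilde t_iW_\xi(x_i)-\sum_it_i^\beta W_\xi(x_i^\beta)\le o(r)(\mathfrak e+r).\]
Also $\xi^*\cdot(\tilde m-m^*)\le0$, because $W\le\E$ on $\Gamma$. We add the two inequalities and replace $\tilde m$ by $m$:
\[(\xi^*-\xi)\cdot(m-m^*)\le o(r)(\mathfrak e+r).\]
By \eqref{xi}, the left-hand side is at least $c\mathfrak e^2-C\epsilon\mathfrak e$. Hence $\mathfrak e=o(r)$, and $x_i^\beta-x_i=o(r)$ by \eqref{centre}.

\medskip\noindent\emph{Step 8: the masses.} We have $t\in\T$. By Step 7, $W_\xi(x_i)=W_\xi(x_i^\beta)+o(r^2)$. For any $t'\in\T$, the definition of $\T$ gives $\sum_i(t_i'-t_i)(W_\xi(x_i)-\Lambda)=0$. So $\sum_i(t_i'-t_i)d_i=o(\epsilon)$. By \eqref{height}, $d_i\le(\kappa_it_i^{2/n}+o(1))\epsilon$, with equality if $t_i>0$. If $t_i=0$, then $t_i'-t_i\ge0$. Therefore
\[\sum_i(t_i'-t_i)\kappa_it_i^{2/n}\ge0\quad\text{for all }t'\in\T,\]
which means that $t=t^*$. The limit does not depend on the subsequence. So \eqref{loc} and Step 7 prove \eqref{Profile}.

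\medskip\noindent\emph{Step 9: the energy.} Since $\mathfrak e=o(r)$,
\[\sum_j\frac{c_j}{m_j}=\E-\xi^*\cdot(m-m^*)+o(r^2)=\E+\int(\E-W)\,d\nu+o(r^2).\]
On $\supp\sigma_i$, with $y$ as in \eqref{Profile}, we have $\E-W=\frac12Q_iy\cdot y+o(r^2)$. By \eqref{F} and \eqref{height}, we also have $U_i=\kappa_it_i^{2/n}\epsilon-\frac12Q_iy\cdot y+o(\epsilon)$ there. So \eqref{J1} becomes
\[\beta\hat J(\chi)=\E+\sum_it_i^{1+2/n}\Big(\frac{\kappa_i\epsilon}2+\frac{r^2}4\int(Q_iy\cdot y)H_i\,dy\Big)+o(\epsilon).\]
If $n=2$, then $r^2=o(\epsilon)$. If $n\ge3$, the bracket equals $\frac n{n+2}\kappa_i\epsilon$ by Lemma \ref{LemH}. In both cases we obtain \eqref{Energy}, and Theorem \ref{ThShape} is proved.

\section{Two-dimensional examples}\label{SecEx}

\subsection{A rectangular room}

Take $\Omega=]0,1[\times]0,L[$, with $\mu$ the arc length, $\Gamma_{Dir}=[0,1]\times\{0\}$ and $\Gamma=[0,1]\times\{L\}$. This is the arrangement of walls used in \cite{MMR}. Their experiment itself, with $\beta=1/2$ and a square having double resonances, is outside our hypotheses. All resonances are simple if $L^2$ is irrational.

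On $\Gamma$ we have $\phi_j^2=\ell_j\cos^2(\pi n_jx)$, with integers $n_j\ge0$. Here $\ell_j=2/L$ if $n_j=0$, and $\ell_j=4/L$ otherwise. Assume (H1), and that some $n_j$ equals $1$. All the $\phi_j^2$ are maximal at the ends of $\Gamma$. So $m_j^*=\ell_j$, and $Z$ consists of these two corners. By Theorem \ref{ThLoc}, the optimum is unique for small $\beta$. Put
\[\E=\sum_j\frac{c_j}{\ell_j},\qquad Q=2\pi^2\sum_j\frac{c_jn_j^2}{\ell_j},\qquad\gamma_0=4\sum_j\frac{a_jc_j}{\ell_j}.\]
Even reflection in the rigid side turns each corner into a point of a straight wall. Steps 1--6 apply to the reflected functions, with masses $2t_i^\beta\beta$, and $x_i^\beta=x_i$ by symmetry. The function $W_\xi$ has the same value at both corners. So \eqref{height} and \eqref{PW} force $t_1=t_2=1/2$. Also $m-m^*=O(\beta)$, because $\Psi'=0$ at the corners, so Step 9 applies. With $y$ the distance to the nearer corner, we obtain
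\[\chi_\beta=\frac Q{\gamma_0}\Big(\frac{2\gamma_0\beta}{\pi Q}-y^2\Big)_+^{1/2}+o(\sqrt\beta),\qquad
\hat J(\chi_\beta)=\frac\E\beta+\Big(\frac{\gamma_0}{4\pi}+o(1)\Big)\log\frac1\beta .\]

\subsection{A circular room}

The capacity condition in Theorem \ref{ThLoc} cannot be dropped. Let $\Omega$ be the unit disc and $\Gamma=\partial\Omega$, with arc length. Denote the Bessel functions by $\mathcal J_l$. Let the only resonance in $I$ be the first positive zero $k_1$ of $\mathcal J_1$; it is simple, with a radial mode. Let $F$ be radial, with $F_1\ne0$. Then $Z=\Gamma$.

For $h=\cos2\vartheta$ we have $X_1=0$ and
\[\langle T_h\phi_1,G_1T_h\phi_1\rangle=\frac{\mathcal J_2(k_1)}{k_1\mathcal J_2'(k_1)}\int_\Gamma h^2\phi_1^2\,d\mu=-\frac12\int_\Gamma h^2\phi_1^2\,d\mu .\]
By Lemma \ref{LemHess}, the constant distribution is not a minimizer for small $\beta$. So every minimizer is nonconstant, and its rotations form a continuum of minimizers.

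\subsection{Generic smooth rooms}

Let $\Omega$ be a smooth Jordan domain and $\Gamma=\partial\Omega$, with arc length. Write $\Omega=\Phi(\mathbb D)$ with $\Phi$ conformal, and let $g=\log|\Phi'|$. The boundary values of $g$ determine $\Omega$ up to a rigid motion, and they range over an open subset of $C^\infty(\partial\mathbb D)$. The Neumann eigenvalues of a generic smooth domain are simple \cite{Henry}. We show that (H2) is generic as well.

\begin{proposition}
For $g$ in a residual set the following holds. For every range $I$ whose resonances $k_1,\dots,k_N$ are simple, (H2) is satisfied for almost every $(c_1,\dots,c_N)\in]0,\infty[^N$.
\end{proposition}
\begin{proof}
There are countably many choices for the ranks of the resonances in the spectrum. Fix one, and work in the open set of $g$ for which these eigenvalues are simple. On the disc, $-\Delta\phi_j=k_j^2e^{2g}\phi_j$. For $K\ge1$, $\xi\in]0,\infty[^N$ and distinct angles $\vartheta_1,\dots,\vartheta_K$, set
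\[\mathcal F_K(g;\xi,\vartheta)=\big((W_\xi(\vartheta_i)-1)_i,\ (W_\xi'(\vartheta_i))_i,\ W_\xi''(\vartheta_1)\big)\in\R^{2K+1}.\]

We claim that the derivative of $\mathcal F_K$ in $g$ is onto at every zero. A harmonic variation $\dot g$ gives
\[\dot\phi_j=2k_j^2G_j(\dot g\,e^{2g}\phi_j)-\phi_j\int_{\mathbb D}\dot g\,e^{2g}\phi_j^2,\]
with $G_j$ transported to the disc. By \cite{BdM}, the map $\mathcal A:\dot g|_{\partial\mathbb D}\mapsto\dot W_\xi|_{\partial\mathbb D}$ is a classical pseudodifferential operator of order $-2$. Since $|\zeta|^{-1}\int_0^\infty e^{-2|\zeta|y}dy=1/(2\zeta^2)$, its principal symbol is $2e^{2g}\zeta^{-2}\sum_j\xi_jk_j^2\phi_j^2$. So it is elliptic near each $\vartheta_i$. If the claim failed, a nonzero distribution supported in $\{\vartheta_1,\dots,\vartheta_K\}$ would lie in the kernel of $\mathcal A^*$. By ellipticity it would be smooth, which is impossible.

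Fix a compact set of $(\xi,\vartheta)$. The set of $g$ for which $0$ is a regular value of $\mathcal F_K(g;\cdot)$ on this compact set is open. It is dense by the claim and Sard's theorem, applied to a finite-dimensional family of variations. So, for $g$ in a residual set, the zero set of each $\mathcal F_K(g;\cdot)$ is empty or a manifold of dimension $N-K-1$.

Suppose that (H2) fails for such a $g$ and some $c$. Then $W''(\vartheta_1)=0$ at some $\vartheta_1\in Z$. By Carath\'eodory's theorem there is an optimal design $\sum_{i\le K}t_i\delta_{\vartheta_i}$ with all $\vartheta_i\in Z$, where $t_1$ may be zero. Put $\xi=\xi^*/\E$ and $\tau=\sqrt\E\,t$. Then $\mathcal F_K(g;\xi,\vartheta)=0$ and
\[c_j=\xi_j\Big(\sum_i\tau_i\phi_j(\vartheta_i)^2\Big)^2 .\]
So $c$ lies in a countable union of smooth images of manifolds of dimension $(N-K-1)+K=N-1$. This union has measure zero.
\end{proof}

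\end{document}
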